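# Polynomial Datalog Rewritings for Horn-ALCHOIQ without Filtration

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-world state constraints in planning can be expressed by a description logic ontology and compiled into PDDL by query rewriting. Borgwardt et al. (2022) showed that unions of conjunctive queries over Horn-$\mathcal{ALCHOIQ}$ TBoxes have polynomial-size rewritings into Datalog with stratified negation. Their proof encodes a materialization and filtration procedure, whose correctness it takes from an earlier paper. We give a short, self-contained proof in the same setting: TBoxes are in normal form, names need not be unique, and rewritings may use auxiliary constants. The proof adds two inference rules to a Skolem chase of bounded depth. Since this produces no spurious query matches, no filtration is needed. The resulting rewriting is free of negation and has quadratically many symbols.

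## 1 Introduction

Classical planning treats a state as a complete description of the world. In *explicit-input knowledge and action bases (eKABs)*, a state is instead read under open-world semantics, and action conditions are queries over a description logic (DL) ontology (Calvanese et al. 2016). Borgwardt et al. (2022) compile such tasks into PDDL whenever the queries can be rewritten into Datalog with stratified negation (Datalog$^\neg$). Their central positive result, Theorem 2, makes this compilation polynomial for a very expressive DL: every union of conjunctive queries (UCQ) over a Horn-$\mathcal{ALCHOIQ}$ TBox has a Datalog$^\neg$-rewriting of polynomial size.

Their proof builds on the query answering procedure of Carral, Dragoste, and Krötzsch (2018), in which anonymous objects are represented by constants indexed by sets of concept names. Because these constants are shared between existential restrictions, they create spurious query matches. The procedure therefore expands the materialized structure and filters the matches by a graph test. Borgwardt et al. express all of this in some sixty rule schemata with set terms, eliminate the set terms, and appeal to the correctness theorem of Carral et al. Other polynomial rewritings for DLs with nominals, inverses and counting cover instance queries (Ortiz, Rudolph, and Šimkus 2010), or use stable model negation and restrict quantification in the query (Lukumbuzya, Ortiz, and Šimkus 2024).

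We prove the theorem directly, for the same normal form and semantics. We also use a constant $c_X$ for each set $X$ of concept names, but we read it as an *arbitrary* object satisfying $X$. Whatever is derived about $c_X$ may then be copied to every term that satisfies $X$. Existential restrictions are witnessed by ordinary Skolem terms, whose depth is bounded in the size of the query. Each axiom is used in its literal first-order form, and the query is evaluated unchanged. Soundness is immediate (Section 3), completeness takes one model construction (Section 4), and writing terms as tuples gives a plain Datalog program (Section 5).

The proof relies on no earlier result, but several of its ideas are borrowed. Set-indexed objects and their encoding as bit vectors come from Ortiz, Rudolph, and Šimkus (2010) and Carral, Dragoste, and Krötzsch (2018). Reasoning about a generic object and transferring the conclusions is the principle of consequence-based calculi (Kazakov 2009; Tena Cucala, Cuenca Grau, and Horrocks 2018). Our model construction uses the *kings* of two-variable logic (Grädel, Kolaitis, and Vardi 1997), and copies pairs of elements as in pairwise blocking (Horrocks and Sattler 1999). It is folklore that a connected query sees only a bounded part of a tree-shaped model. Our contribution is a combination of these ideas that needs neither filtration nor special rules for the interaction of nominals, inverses and counting.

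## 2 Preliminaries

We recall the setting of Borgwardt et al. (2022).

**Description Logics.** Unary predicates are called *concept names*, binary predicates *roles*, and constants *objects*. The concept names include $\top$ and $\bot$, which are always true and always false, respectively. Every role $r$ has an *inverse* $r^-$, with $r^{--}=r$, which denotes the converse relation. A *state* $s$ is a finite set of ground atoms. A Horn-$\mathcal{ALCHOIQ}$ *TBox* $\mathcal T$ in normal form is a finite set of axioms of the following shapes, where $C,C_i,D$ are concept names, $r,p$ are roles, and $a$ is an object.

| | Axiom | First-order reading |
|---|---|---|
| (i) | $C_1\sqcap\dots\sqcap C_n\sqsubseteq D$ | $C_1(x)\land\dots\land C_n(x)\to D(x)$ |
| (ii) | $C\sqsubseteq\exists r.D$ | $C(x)\to\exists y.\,r(x,y)\land D(y)$ |
| (iii) | $\exists r.C\sqsubseteq D$ | $r(x,y)\land C(y)\to D(x)$ |
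| (iv) | $C\sqsubseteq{\le}1\,r.D$ | $C(x)\land r(x,y)\land D(y)\land r(x,z)\land D(z)\to y\approx z$ |
| (v) | $C\sqsubseteq\{a\}$ | $C(x)\to x\approx a$ |
| (vi) | $r\sqsubseteq p$ | $r(x,y)\to p(x,y)$ |
| (vii) | $\{a\}\sqsubseteq C$ | $C(a)$ |

Models interpret $\approx$ as equality, and different objects may denote the same element.

**Queries.** A *UCQ* $q(\vec x)$ is a disjunction of formulas $\exists\vec y.\phi(\vec x,\vec y)$, where $\phi$ is a conjunction of concept and role atoms. We write $s,\mathcal T\models q(\vec a)$ if $q(\vec a)$ holds in all models of $s$ and $\mathcal T$. Entailment is unchanged if we treat $\bot$ as an ordinary concept name and add the disjunct $\exists y.\bot(y)$ to $q$. We assume that this has been done.

**Datalog.** A *program* $\mathcal R$ is a finite set of function-free rules without negation, and $\mathcal R(s)$ is the least Herbrand model of $s\cup\mathcal R$. In rule bodies, $\top$ holds for all constants of $s\cup\mathcal R$. Over a fixed signature, such as that of a planning domain, this predicate is definable by one rule per argument position and one fact per constant of $\mathcal R$.

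**Definition 1.** A *Datalog rewriting* of $\mathcal T$ and $q$ is a program $\mathcal R$ with a predicate $P_q$ such that
$$s,\mathcal T\models q(\vec a)\quad\text{iff}\quad\mathcal R(s)\models P_q(\vec a)$$
for every state $s$ and every tuple $\vec a$ of objects from $s$. The program may use auxiliary constants, as well as auxiliary predicates that do not occur in states.

Every Datalog rewriting is in particular a Datalog$^\neg$-rewriting.

## 3 Saturating a State with Generic Constants

Fix $\mathcal T$, $q$, a state $s$, and any finite set $\mathcal O$ of objects that includes those in $\mathcal T$, $q$ and $s$. Let $\mathbf C$ consist of $\top$ and the concept names in $\mathcal T$ and $q$, and let $\mathbf R$ consist of their roles and the inverses of these. Facts of $s$ over other predicates do not affect entailment, so we ignore them. Let $k\ge2$ be minimal such that each disjunct of $q$ contains at most $k$ variables and objects in total.

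We introduce a function symbol $f$ for each axiom of shape (ii), and a *generic constant* $c_X$ for each $X\subseteq\mathbf C$. A *term* is an expression $f_j\cdots f_1b$ of *depth* $j\le k$, where $b$ is an object from $\mathcal O$ or a generic constant. The *clauses* of $\mathcal T$ are:

- the formulas in the table, with (ii) replaced by $C(x)\to r(x,fx)\land D(fx)$;
- $\top(x)$, and $r(x,y)\to r^-(y,x)$ for all $r\in\mathbf R$; and
- the Horn formulas stating that $\approx$ is an equivalence relation and that any argument of a concept or role atom can be replaced by an equivalent one.

We write $X(t)$ for $\{A(t)\mid A\in X\}$, and $\alpha[c_X/t]$ for the result of replacing all occurrences of $c_X$ in $\alpha$ by $t$.

**Definition 2.** The *saturation* $\mathcal F$ is the least set of atoms over terms that satisfies the following conditions.

- **(Chase)** $\mathcal F$ contains $s$ and is closed under all ground instances of clauses that respect the depth bound.
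- **(Intro)** If $X(t)\subseteq\mathcal F$, then $X(c_X)\subseteq\mathcal F$.
- **(Subst)** If $X(t)\subseteq\mathcal F$ and $\alpha\in\mathcal F$, then $\alpha[c_X/t]\in\mathcal F$, provided that this atom respects the depth bound.

The finite interpretation $\mathcal M$ is the quotient of $\mathcal F$ by $\approx$. Its elements are the classes $[t]$ of terms, an object $a$ denotes $[a]$, and an atom holds for classes iff it is in $\mathcal F$ for their representatives.

By (Chase), $\mathcal M$ satisfies $s$ and all axioms of $\mathcal T$, except possibly those of shape (ii). We only ever apply function symbols to terms, not to classes.

For example, let $s=\{A(a)\}$ and $\mathcal T=\{A\sqsubseteq\exists r.A,\ \exists r.A\sqsubseteq B\}$. The term $f^ka$ satisfies $A$, but has no $r$-successor because of the depth bound. Nevertheless, (Intro) and (Chase) yield $B(c_{\{A\}})$, from which (Subst) yields $B(f^ka)$. No $r$-cycle is created.

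**Lemma 1.** *If $\mathcal M\models q(\vec a)$, then $s,\mathcal T\models q(\vec a)$.*

*Proof.* Take a model of $s$ and $\mathcal T$, interpret any remaining objects of $\mathcal O$ arbitrarily, and interpret the function symbols by total Skolem functions. Then all clauses hold. Call an assignment $\nu$ of elements to the generic constants *admissible* if $\nu(c_X)$ satisfies $X$ whenever some element satisfies $X$. Admissible assignments clearly exist.

We show by induction that every atom of $\mathcal F$ holds under every admissible $\nu$. For (Chase) this is clear, and for (Intro) it is the definition of admissibility. For (Subst), the value of $t$ under $\nu$ satisfies $X$. Reassigning $c_X$ to this value thus gives another admissible assignment, under which $\alpha$ holds. This means that $\alpha[c_X/t]$ holds under $\nu$.

Hence any admissible assignment turns a match of $q(\vec a)$ in $\mathcal F$ into a match in the given model. ∎

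## 4 Building a Model

For the converse, we construct a model of $s$ and $\mathcal T$ in which any $k$ elements can be mapped homomorphically into $\mathcal M$.

For elements $d,e$ of an interpretation, let $\mathrm{tp}(d)$ be the set of concept names in $\mathbf C$ that hold for $d$, and let
$$\mathrm{tp}(d,e)=\big(\mathrm{tp}(d),\ \{r\in\mathbf R\mid r(d,e)\text{ holds}\},\ \mathrm{tp}(e)\big).$$
We compare these triples by componentwise inclusion. Since $\mathbf R$ is closed under inverses, $\mathrm{tp}(d,e)$ determines $\mathrm{tp}(e,d)$. For terms, $\mathrm{tp}$ refers to their classes in $\mathcal M$.

A *type* is a set of the form $\mathrm{tp}(t)$ for a term $t$. It is *royal* if exactly one element of $\mathcal M$ has this type, and that element is then called a *king*.

**Lemma 2.** *Let $X$ be a type and $t$ a term with $X\subseteq\mathrm{tp}(t)$. Then*

- *(a) $\mathrm{tp}(c_X)=X$;*
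- *(b) $\mathrm{tp}(c_X,fc_X)\subseteq\mathrm{tp}(t,ft)$ for all $f$, if $t$ has depth less than $k$; and*
- *(c) $\mathrm{tp}(c_X,c_Y)\subseteq\mathrm{tp}(t,c_Y)$ for all $Y\ne X$.*

*Proof.* Let $X=\mathrm{tp}(u)$. Then (Intro) gives $X\subseteq\mathrm{tp}(c_X)$, and (Subst) with $u$ gives the other inclusion. Claims (b) and (c) are instances of (Subst) with $t$. ∎

**The Construction.** Let $\mathcal U_0$ be the restriction of $\mathcal M$ to the classes of objects and generic constants. It contains all kings, because the king of type $Y$ is $[c_Y]$ by Lemma 2(a). We declare any two elements of $\mathcal U_0$, equal or not, to be *linked*. Throughout the construction, roles hold only between linked elements.

A *defect* consists of an element $d$ and an axiom $C\sqsubseteq\exists r.D$ such that $d$ satisfies $C$ but has no *witness*, that is, no $r$-successor satisfying $D$. Let $f$ be the function symbol of this axiom, $X=\mathrm{tp}(d)$, and $Y=\mathrm{tp}(fc_X)$. To *repair* the defect, choose an element $e$ as follows:

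- if $Y$ is royal, let $e$ be the king $[c_Y]=[fc_X]$;
- otherwise, let $e$ be a fresh element of type $Y$, called the *$f$-child* of $d$.

Then link $d$ and $e$, and add roles between them, together with their inverses, so that
$$\mathrm{tp}(d,e)=\mathrm{tp}(c_X,fc_X).\tag{1}$$
This makes $e$ a witness, since $C\in X$ and hence $r(c_X,fc_X)$ and $D(fc_X)$ are in $\mathcal F$.

Starting from $\mathcal U_0$, we repair defects as long as there are any, always choosing an oldest possible $d$. Let $\mathcal U$ be the limit.

**Lemma 3.** *The construction is well defined, and a repair only links distinct elements that were not linked before. The limit $\mathcal U$ is a model of $s$ and $\mathcal T$.*

*Proof.* We maintain three invariants, all of which hold in $\mathcal U_0$.

- **(I1)** Every $\mathrm{tp}(d)$ is a type, and it is not royal if $d$ lies outside $\mathcal U_0$.
- **(I2)** If $d$ and $e$ are linked, then $\mathrm{tp}(d,e)=\mathrm{tp}(t,u)$ for some terms $t,u$ of depth at most $1$.
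- **(I3)** All axioms of shape (iv) hold.

Consider a repair, with the notation above, and suppose first that $e$ is a king. Then *$X$ is not royal*: otherwise $d=[c_X]$ by (I1), and $e=[fc_X]$ would already be a witness in $\mathcal U_0$. In particular, $X\neq Y$ and $d\ne e$. By Lemma 2(c),
$$\mathrm{tp}(c_X,fc_X)=\mathrm{tp}(c_X,c_Y)\subseteq\mathrm{tp}(t,c_Y)\quad\text{for all terms }t\text{ of type }X.\tag{2}$$
If $d$ and $e$ were already linked, the terms $t,u$ from (I2) would satisfy $\mathrm{tp}(t)=X$ and $[u]=[c_Y]$, because $Y$ is royal. By (2), $e$ would then already be a witness.

So whether $e$ is a king or fresh, the link is new, and (1) can be established without changing any existing type or link. This preserves (I1) and (I2).

A new violation of an axiom $C'\sqsubseteq{\le}1\,p.D'$ must use the new link, and thus occurs at $d$ or at $e$.

- *At $d$.* Here $d$ satisfies $C'$ and has two $p$-successors satisfying $D'$, namely $e$ and some previously linked $e'$. By (I2), $\mathrm{tp}(d,e')=\mathrm{tp}(t,u)$, where $t$ has depth at most $1<k$. By (1) and Lemma 2(b), $\mathrm{tp}(d,e)\subseteq\mathrm{tp}(t,ft)$. Since $\mathcal M$ satisfies the axiom, $[ft]=[u]$. Hence $\mathrm{tp}(d,e)\subseteq\mathrm{tp}(d,e')$, so $e'$ was already a witness, a contradiction.

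- *At $e$.* A fresh element is linked only to $d$, so $e$ is a king. It satisfies $C'$, and $d$ is one of its $p$-successors satisfying $D'$. By (1) and (2), every element of type $X$ in $\mathcal M$ is a $p$-successor of $[c_Y]$ satisfying $D'$. Since $\mathcal M$ satisfies the axiom, there is only one such element. Hence $X$ is royal, a contradiction.

This proves (I3), and all three invariants carry over to $\mathcal U$.

The state $s$ and the axioms (vii) already hold in $\mathcal U_0$. Axioms (i), (iii) and (vi) concern one element or one linked pair, so $\mathcal U$ inherits them from $\mathcal M$ by (I1) and (I2). For an axiom $C\sqsubseteq\{a\}$, any type containing $C$ is royal with king $[a]$, so the axiom holds by (I1). Finally, the axioms (ii) hold because every defect is eventually removed. ∎

**Theorem 1.** *For all tuples $\vec a$ over $\mathcal O$, we have $s,\mathcal T\models q(\vec a)$ iff $\mathcal M\models q(\vec a)$.*

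*Proof.* One direction is Lemma 1. If $s,\mathcal T\models q(\vec a)$, then by Lemma 3 some disjunct of $q(\vec a)$ has a match in $\mathcal U$. Let $S$ be the set of at most $k$ elements used by this match. We assign a term $h(e)$ to each $e\in S$, in order of creation:
$$h(e)=\begin{cases}\text{a term of depth }0\text{ in the class }e&\text{if }e\text{ lies in }\mathcal U_0,\\ f\,h(d)&\text{if }e\text{ is the }f\text{-child of some }d\in S,\\ c_{\mathrm{tp}(e)}&\text{otherwise.}\end{cases}$$
All these terms have depth less than $|S|\le k$. By induction, using (1) and Lemma 2(a,b), we have $\mathrm{tp}(e)\subseteq\mathrm{tp}(h(e))$ for all $e\in S$.

Moreover, $\mathrm{tp}(d,e)\subseteq\mathrm{tp}(h(d),h(e))$ for all linked $d,e\in S$. This is clear if both lie in $\mathcal U_0$. Otherwise, we may assume by symmetry that the link was made to repair a defect of $d$, so that (1) holds with $X\subseteq\mathrm{tp}(h(d))$. If $e$ is the $f$-child of $d$, the claim is Lemma 2(b). If $e$ is a king, then $[h(e)]=[c_Y]=[fc_X]$ and $Y\ne X$, and the claim is Lemma 2(c).

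Thus $e\mapsto[h(e)]$ preserves all atoms over $S$ and fixes the elements denoted by objects. It therefore turns the match into one in $\mathcal M$. ∎

## 5 A Polynomial Rewriting into Plain Datalog

It remains to write Definition 2 as a program. Let $\mathbf C=\{A_1,\dots,A_m\}$. We use $0$, $1$ and the function symbols as distinct constants, and let $\mathcal O$ consist of all constants of $s$ and the program.

**Terms.** The *code* of a term $f_j\cdots f_1b$ is a tuple of length $k+m+2$. Its first $k$ entries are $f_j,\dots,f_1,0,\dots,0$. The remaining entries are $0,a,0,\dots,0$ if $b$ is an object $a$. If $b=c_X$, they are $1,0$ followed by the characteristic vector of $X$. Different terms have different codes.

In rules, $\mathbf t,\mathbf u_i,\mathbf v_i$ are tuples of $k+m+2$ distinct variables. We also use the patterns
$$\begin{aligned}\langle z\rangle&=(0^k,0,z,0^m),&\mathbf w&=(w_1,\dots,w_{k-1},0,z_1,\dots,z_{m+2}),\\ \mathbf c&=(0^k,1,0,x_1,\dots,x_m),&f\mathbf w&=(f,w_1,\dots,w_{k-1},z_1,\dots,z_{m+2}),\end{aligned}$$
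and copies $\mathbf c',\mathbf w'$ with primed variables. A code matches $\mathbf w$ iff its term $t$ has depth less than $k$, and then $f\mathbf w$ is the code of $ft$.

The program contains the facts $\mathsf{bit}(0)$, $\mathsf{bit}(1)$, $\mathsf{neq}(0,1)$ and $\mathsf{neq}(1,0)$. The following rules generate all codes. Here and below, $f$ ranges over the function symbols.
$$\begin{aligned}\mathsf{term}(\langle z\rangle)&\gets\top(z)\\ \mathsf{term}(\mathbf c)&\gets\mathsf{bit}(x_1)\land\dots\land\mathsf{bit}(x_m)\\ \mathsf{term}(f\mathbf w)&\gets\mathsf{term}(\mathbf w)\end{aligned}$$

**The Chase.** Each predicate $P\in\mathbf C\cup\mathbf R\cup\{\approx\}$ gets a fresh copy $\hat P$ that takes codes as arguments. The state is read by the rules $\hat A(\langle x\rangle)\gets A(x)$ and $\hat r(\langle x\rangle,\langle y\rangle)\gets r(x,y)$, for $A\in\mathbf C$ and $r\in\mathbf R$.

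In each clause, we replace $P$ by $\hat P$, each object $a$ by $\langle a\rangle$, and each variable by a tuple of its own, which is guarded by $\mathsf{term}$ in the body. For the variable of a clause (ii), this tuple is $\mathbf w$, and the two head atoms give two rules.

**Generic Constants.** The next rules, for $1\le i\le m$, test whether a term satisfies $X$ and compute substitutions.
$$\begin{aligned}\mathsf{has}_i(0,\mathbf t)&\gets\mathsf{term}(\mathbf t)\\ \mathsf{has}_i(1,\mathbf t)&\gets\hat A_i(\mathbf t)\\ \mathsf{sat}(\mathbf c,\mathbf t)&\gets\mathsf{has}_1(x_1,\mathbf t)\land\dots\land\mathsf{has}_m(x_m,\mathbf t)\\[4pt] \mathsf{sub}(\mathbf c,\mathbf t,\mathbf c,\mathbf t)&\gets\mathsf{sat}(\mathbf c,\mathbf t)\\ \mathsf{sub}(\mathbf c,\mathbf t,\langle z\rangle,\langle z\rangle)&\gets\mathsf{sat}(\mathbf c,\mathbf t)\land\top(z)\\ \mathsf{sub}(\mathbf c,\mathbf t,\mathbf c',\mathbf c')&\gets\mathsf{sat}(\mathbf c,\mathbf t)\land\mathsf{term}(\mathbf c')\land\mathsf{neq}(x_i,x_i')\\ \mathsf{sub}(\mathbf c,\mathbf t,f\mathbf w,f\mathbf w')&\gets\mathsf{sub}(\mathbf c,\mathbf t,\mathbf w,\mathbf w')\end{aligned}$$
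Now (Intro) and (Subst) read as follows, for each $i$ and each $P$ as above, of arity $\ell\in\{1,2\}$.
$$\begin{aligned}\hat A_i(\mathbf c)&\gets\mathsf{sat}(\mathbf c,\mathbf t)\land\mathsf{neq}(x_i,0)\\ \hat P(\mathbf v_1,\dots,\mathbf v_\ell)&\gets\hat P(\mathbf u_1,\dots,\mathbf u_\ell)\land\textstyle\bigwedge_{j=1}^{\ell}\mathsf{sub}(\mathbf c,\mathbf t,\mathbf u_j,\mathbf v_j)\end{aligned}$$

**The Query.** For each disjunct $\exists\vec y.\phi(\vec x,\vec y)$ of $q$, we add the rule
$$P_q(\vec x)\gets\hat\phi\land\textstyle\bigwedge_{x\in\vec x}\top(x).$$
Here $\hat\phi$ results from $\phi$ by replacing each predicate $P$ by $\hat P$, each free variable or object $z$ by $\langle z\rangle$, and each quantified variable by a tuple of its own.

**Theorem 2.** *Every Horn-$\mathcal{ALCHOIQ}$ TBox $\mathcal T$ in normal form and every UCQ $q$ have a Datalog rewriting with $O(n^2)$ symbol occurrences, where $n=\|\mathcal T\|+\|q\|$. It can be computed in polynomial time.*

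*Proof.* The program $\mathcal R$ above does not depend on $s$. Identify terms with their codes. Then $\mathsf{term}$ holds exactly for the terms, and $\mathsf{sat}(c_X,t)$ is derived iff $\hat A(t)$ is derived for all $A\in X$. By induction on the depth of $u$, the atom $\mathsf{sub}(c_X,t,u,v)$ is derived iff $\mathsf{sat}(c_X,t)$ is derived and $u,v$ are terms with $v=u[c_X/t]$.

The rules for the predicates $\hat P$ therefore perform exactly the steps (Chase), (Intro) and (Subst), so these predicates describe $\mathcal F$ in $\mathcal R(s)$. Hence $\mathcal R(s)\models P_q(\vec a)$ iff $\mathcal M\models q(\vec a)$, which by Theorem 1 is equivalent to $s,\mathcal T\models q(\vec a)$.

Since $k,m\in O(n)$, every atom has $O(n)$ arguments. The program has $O(n)$ atoms, apart from at most $O(n^2)$ unary guards in the query rules. It can be written down directly from $\mathcal T$ and $q$. ∎

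This proves Theorem 2 of Borgwardt et al. (2022). Taking $q=\exists y.\bot(y)$ gives the inconsistency test that their compilation of eKABs into PDDL also requires, so our rewritings can replace theirs in that compilation.

## 6 Conclusion

We have shown that a Skolem chase of bounded depth, extended by two rules for generic constants, answers UCQs over normalized Horn-$\mathcal{ALCHOIQ}$ TBoxes exactly. This gives a self-contained proof of polynomial rewritability and shows that negation is not needed for it. As in the earlier rewriting, the arity of the predicates grows with the input. Our program also generates exponentially many terms, and we make no claim about its practical performance.

The proof does not cover transitive roles, which can connect elements at unbounded distance in $\mathcal U$. It would be interesting to see whether generic constants also yield a polynomial rewriting for UCQs over Horn-$\mathcal{SHOIQ}$.
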